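# Optimal Decoding for ΣΔ-Quantized Compressed Sensing of Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error bounds for ΣΔ-quantized compressed sensing with a fixed alphabet deteriorate when the order $r$ is large, so $r$ is tuned to the number of measurements $m$ and the sparsity $k$. We ask whether the bits themselves become less informative. We consider Gaussian measurements and Güntürk's one-bit schemes, whose feedback delays are $n_j=\sigma(j-1)^2+1$. For $k=o(\sqrt m)$ we show that the best possible decoder has error $\prod_{j\le r}n_j/(m+n_j)$, up to a factor $e^{o(\sqrt m)}$. Thus the order is never too large, and the single quantizer with $r=\infty$ attains the best rate, $\exp(-\pi\sqrt{m/\sigma})$. For $k$ proportional to $\sqrt m$ we find the error exponent of this quantizer in terms of elliptic integrals. Its accuracy is root-exponential above the threshold $m=4\sigma k^2$, and at best polynomial below it. The optimal exponents are attained by $l^0$ and $l^\tau$ minimization, and by $l^1$ minimization when $k\log(eN/k)=o(\sqrt m)$.**

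## I. Introduction

Noise shaping makes it possible to recover a sparse vector accurately from coarsely quantized measurements [3], [10], [12]. For a fixed alphabet, the known guarantees require that the order of the quantizer be neither too small nor too large.

We use the notation of [3]. The signal $x$ belongs to the set $\Sigma_k^N$ of $k$-sparse vectors in $\mathbb R^N$. The $m\times N$ matrix $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries, and $y=\Phi x$. With $D$ the first-order difference matrix, the output $q$ of an $r$-th order ΣΔ scheme satisfies
$$y-q=D^ru,\qquad \|u\|_\infty\le\mu. \tag{1}$$

Chou [3] decodes by minimizing $\|\tilde x\|_0$ or $\|\tilde x\|_\tau$ subject to $\|D^{-r}(\Phi\tilde x-q)\|_2\le\sqrt m\mu$. For a fixed alphabet $\mu$ grows like $(cr)^r$, and optimizing the error bound over $r$ gives root-exponential accuracy. The best guarantee of this kind that we know is
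$$\exp\big(-c\sqrt{m/(k\log(N/k))}\big),$$
due to Saab, Wang and Yılmaz [12], who use a convex decoder. For random frames the corresponding bound is $\exp(-c\sqrt{m/k})$ [11]. Lower bounds valid for all decoders have been studied for modulators of fixed order, e.g. in [16]. For growing order we know only the entropy bound, which is exponentially small in $m/k$.

We ask whether the order can really be too large, or whether this is only a feature of the analysis. We study the fixed-alphabet schemes of Güntürk [8], which underlie method B of [3]. They depend on an integer $\sigma\ge6$, use the delays $n_j=\sigma(j-1)^2+1$, and make sense for $r=\infty$. Whenever $\|y\|_\infty\le M:=2-\cosh(\pi/\sqrt\sigma)$, they produce $q\in\{\pm1\}^m$ with
$$y-q=H_rv,\qquad \|v\|_\infty\le1, \tag{2}$$
where $H_r$ is a Toeplitz matrix described in Section II. For finite $r$, (1) is a consequence of (2).

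Let $\mathcal X=\{x\in\Sigma_k^N:\|\Phi x\|_\infty\le M\}$, and define the optimal error
$$E_r:=\inf_{\Delta}\ \sup_{x\in\mathcal X}\|\Delta(q)-x\|_2,$$
where $\Delta$ ranges over all maps $\{\pm1\}^m\to\mathbb R^N$ and may depend on $\Phi$. We compare it with the worst-case error $E_r^\tau$, over $\mathcal X$ and over all minimizers, of
$$x^\tau:=\operatorname*{Argmin}_{\|H_r^{-1}(\Phi\tilde x-q)\|_2\le\sqrt m}\|\tilde x\|_\tau,\qquad 0\le\tau\le1. \tag{3}$$

Put $\Lambda:=\sqrt{m/\sigma}$, and suppose that $\log N=o(\Lambda)$ and that $\tau$ is sufficiently small. In Theorem VI.1 we show that for $k=o(\Lambda)$ and every order, both $E_r$ and $E_r^\tau$ equal
$$e^{o(\Lambda)}\prod_{j=1}^r\frac{n_j}{m+n_j}.$$
Every factor is less than one. The best exponent is reached at $r=\infty$, where the error is $e^{-(\pi+o(1))\Lambda}$. This exponent exceeds that of [12] by a factor of order $\sqrt{k\log(N/k)}$, and the quantizer needs no tuning. In Theorem VI.2 we find the exponent for large orders when $k$ is proportional to $\Lambda$. It vanishes exactly when $2k/\Lambda\ge1$ in the limit.

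The filter with $r=\infty$ and its connection to a theta function are due to Güntürk [9], who used it to approximate power series. Decoding with a general noise transfer matrix is discussed in [4], [5], [10]. Our contribution is to determine the small singular values of $H_r$ and to show that they govern every decoder. The lower bounds concern this family of quantizers. Beta encoders, whose block structure is matched to the signal dimension, achieve exponential accuracy [4].

Section II shows that the transfer functions have no zeros in the unit disc. Section III reduces decoding to singular values, which are computed in Sections IV and V. Section VI contains the main results, and Section VII comments on computation.

## II. ΣΔ-Quantization with a Fixed Alphabet

Throughout, implied constants may depend on $\sigma$. For finite $r$ set
$$d_j=\prod_{i\le r,\ i\ne j}\frac{n_i}{n_i-n_j},\qquad h_r(z)=1-\sum_{j=1}^rd_jz^{n_j}.$$
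The scheme of [8] starts from $v_i=0$ for $i\le0$ and computes
$$w_i=y_i+\sum_jd_jv_{i-n_j},\qquad q_i=\operatorname{sign}w_i,\qquad v_i=w_i-q_i, \tag{4}$$
with $\operatorname{sign}0=1$.

For $f$ analytic in the unit disc, let $\mathcal T(f)$ be the $m\times m$ lower triangular Toeplitz matrix of its Taylor coefficients. Then $y-q=H_rv$ with $H_r=\mathcal T(h_r)$. We have $\mathcal T(fg)=\mathcal T(f)\mathcal T(g)$, and Cauchy's estimate gives
$$\|\mathcal T(f)\|\le mR^{-m}\max_{|z|=R}|f(z)|,\qquad 0<R<1. \tag{5}$$

Evaluating the products gives $d_1=\prod_{i=1}^{r-1}(1+1/(\sigma i^2))$ and, for $1\le i<r$,
$$d_{i+1}=\frac{2(-1)^id_1}{\sigma i^2+1}\cdot\frac{(r-1)!^2}{(r-1-i)!\,(r-1+i)!}.$$
Each $|d_j|$ increases with $r$. Put $\beta=\pi/\sqrt\sigma$ and $C=\sinh(\beta)/\beta$. Then $h_r$ converges uniformly on the closed disc to
$$h_\infty(z)=1-C\sum_{i\in\mathbb Z}\frac{(-1)^iz^{\sigma i^2+1}}{\sigma i^2+1},$$
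which defines the scheme of infinite order. For all $r\le\infty$ we have $\sum|d_j|\le\cosh\beta<2$. This gives (2) by induction, as well as $|h_r|<3$ and $\|H_r\|<3$.

Partial fractions give, for $\lambda>0$,
$$\int_0^\infty\lambda e^{-\lambda t}h_r(e^{-t})\,dt=\prod_{j=1}^r\frac{n_j}{\lambda+n_j}. \tag{6}$$
So $h_r(e^{-t})$ is the distribution function of a sum of independent exponential variables with rates $n_j$. In particular it vanishes at $t=0$, is increasing and log-concave in $t$, and decreases with $r$. For finite $r$, it also follows that $h_r=(1-z)^rg_r$ with $g_r(1)=\prod n_j/r!$. This yields (1), with $\mu$ the $l^1$ norm of the coefficients of $g_r$.

The behavior of $h_\infty$ is governed by the singular inner function
$$S(z):=\exp\Big(-\frac b2\,\frac{1+z}{1-z}\Big),\qquad b:=\frac{\pi^2}{4\sigma}.$$

**Lemma II.1.** *For $|z|<1$ we have $|h_\infty(z)|\asymp|1-z|^{3/2}|S(z)|$.*

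*Proof:* Write $z=e^{-t/\sigma}$ with $t=t_1+it_2$. By symmetry assume $0\le t_2\le\pi\sigma$.

*Case $|t|\ge3.5$.* Since $h_\infty(0)=1$, compactness reduces the claim to showing that $h_\infty\ne0$ here, including on $t_1=0$. With $B=\cosh\beta-C$,
$$|h_\infty(z)/z|\ge|e^{t/\sigma}-C|-Be^{-t_1}.$$
We have
$$\sigma B=\tfrac{\pi^2}{3}\big(1+\tfrac{\beta^2}{10}+\tfrac{\beta^4}{280}+\cdots\big),\qquad \sqrt C\ge1+\tfrac{\beta^2}{12}.$$
The quantities $\sigma(C-1)$, $\sigma B$ and $\sigma B/(1+\beta^2/12)$ increase with $\beta$. Evaluating them at $\sigma=6$ gives $\sigma(C-1)\le1.8$, $\sigma B\le3.9$ and $\sigma B\le3.4\sqrt C$.

If $t_1\ge2.5$, then $\sigma|e^{t/\sigma}-C|\ge t_1-1.8>3.9e^{-t_1}$. If $t_1\le2.5$, then $t_2\ge(3.5^2-t_1^2)^{1/2}\ge3.5e^{-t_1}$, and concavity of the sine gives
$$\sigma|e^{t/\sigma}-C|\ge2\sigma\sqrt C\sin\frac{t_2}{2\sigma}\ge12\sin\Big(\frac{3.5}{12}\Big)\sqrt Ce^{-t_1}>3.45\sqrt Ce^{-t_1}.$$
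In both situations $h_\infty(z)\neq0$.

*Case $|t|\le3.5$.* Let $c_n=(2n+1)^2\pi^2/4$. By Poisson summation,
$$\frac{d}{dt}h_\infty(e^{-t/\sigma})=\frac C\sigma e^{-t/\sigma}\sum_{n\in\mathbb Z}(-1)^ne^{-n^2t}=\frac{2C}{\sigma}e^{-t/\sigma}\sqrt{\frac\pi t}\sum_{n\ge0}e^{-c_n/t}.$$
Integrate between $0$ and $t$ along the path $\zeta=t/(1+t\xi)$, $\xi\ge0$. This gives
$$h_\infty(z)=\frac{2\sqrt\pi C}{\sigma}t^{3/2}\sum_{n\ge0}e^{-c_n/t}I_n,\qquad I_n=\int_0^\infty g(\xi)e^{-c_n\xi}d\xi,$$
where $g=(1+t\xi)^{-3/2}e^{-\zeta/\sigma}$. Put $\theta=t_1/|t|\in[0,1]$. Since $|g|\le1$ and $c_1-c_0=2\pi^2$,
$$c_0\sum_{n\ge1}|e^{-(c_n-c_0)/t}I_n|\le\Big(\frac{\pi^2}8-1\Big)e^{-5\theta}\le0.234\,e^{-5\theta}. \tag{7}$$

To bound $I_0$ from below, note that
$$(\arg g)'=-\operatorname{Im}\zeta\,\big(\tfrac32-\tfrac2\sigma\operatorname{Re}\zeta\big)\in\big[-\tfrac32\operatorname{Im}\zeta,\,0\big].$$
Hence $\arg g(\xi)-\arg g(0)$ lies in $[-\frac32\arg(1+t\xi),0]$. This interval is always contained in $[-3\pi/4,0]$, and it is contained in $[-\pi/2,0]$ if $\xi\le0.49<\sqrt3/3.5$. Rotating by $\pi/4-\arg g(0)$ and taking real parts,
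$$|I_0|\ge2^{-1/2}\int_0^{0.49}|g|e^{-c_0\xi}d\xi.$$
Now use the elementary inequalities
$$|1+t\xi|^2\le(1+|t|^2\xi^2)(1+\theta),\qquad \log(1+a^2)\le0.81a\ \ (a\ge0),\qquad |\zeta-t/2|\le|t|/2.$$
They give $|g|\ge\exp(-0.3-1.05\theta-2.14\xi)$, and integration yields $c_0|I_0|\ge0.25e^{-1.05\theta}$.

Together with (7) and $c_0|I_0|\le1$, this shows $|h_\infty(z)|\asymp|t|^{3/2}|e^{-c_0/t}|$. Finally, $|t|\asymp|1-z|$ and $|e^{-c_0/t}|\asymp|S(z)|$ in this region. ■

We pass to finite orders by the argument behind Laguerre's theorem on polar derivatives.

**Proposition II.2.** *No $h_r$ vanishes in the open unit disc, and $|h_r|\ge\frac12|h_{r+1}|$ there.*

*Proof:* Let $n=n_{r+1}$. The definition of the $d_j$ gives $h_r=h_{r+1}-zh_{r+1}'/n$. If $z_1,\dots,z_n$ are the zeros of $h_{r+1}$, then
$$\frac{h_r(z)}{h_{r+1}(z)}=\frac1n\sum_{i=1}^n\frac1{1-z/z_i}.$$
The real part exceeds $1/2$ when $|z|<\min|z_i|$.

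Fix $R<1$. By Lemma II.1 and uniform convergence, $h_r$ has no zeros in $|z|\le R$ for large $r$. Downward induction extends this, and the inequality, to all $r$. ■

## III. Optimality of $l^\tau$ Minimization

From now on $m\to\infty$, and $k,N,r,\tau$ may depend on $m$. We assume
$$k=O(\Lambda),\qquad N\ge2k,\qquad \log N=o(\Lambda). \tag{8}$$
We call $\tau\in[0,1]$ *admissible* if one of the following holds:

i. $\tau\log(mN)\to0$, which includes $\tau=0$;

ii. $k\log(eN/k)=o(\Lambda)$, in which case $\tau=1$ is allowed.

We list singular values in increasing order, $s_1\le\dots\le s_m$.

**Proposition III.1.** *Assume (8), let $\tau$ be admissible, and fix $\epsilon>0$. Put $j=\max(1,2k-2)$ and $p=2k+2\lceil\epsilon\Lambda\rceil$. There is a constant $K$, independent of $m$ and $r$, such that with probability tending to one,*
$$\tfrac12m^{-3}s_j(H_r)\le E_r\le E_r^\tau\le(mN)^Ks_p(H_r).$$

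*Proof: Lower bound.* We construct two signals with the same bits. With probability tending to one, the submatrix formed by the first $2k-1$ columns of $\Phi$ has norm at most $3\sqrt m$. Let $\delta=m^{-3}s_j$.

Suppose $k\ge2$. Using only columns $2,\dots,2k-1$, choose a unit vector $\eta$ supported on those indices such that $\Phi\eta$ is orthogonal to the first $j-1$ left singular vectors of $H_r$. Split $\eta=\eta_1-\eta_2$ into disjointly supported $(k-1)$-sparse vectors, and set
$$x=e_1/m+\delta\eta_1,\qquad x'=e_1/m+\delta\eta_2.$$
If $k=1$, take $x=e_1/m$ and $x'=x-\delta e_1$. In both cases, on the event above, $x,x'\in\mathcal X$ for large $m$, and
$$\|x-x'\|_2=\delta,\qquad \|H_r^{-1}\Phi(x-x')\|_2\le3m^{-5/2}.$$

Run (4) on $\Phi x$. Conditionally on all columns but the first, $w_i$ is $\Phi_{i1}/m$ plus a function of $\Phi_{11},\dots,\Phi_{i-1,1}$. Therefore $\min_i|w_i|>3m^{-5/2}$, except with probability at most $3m^{-1/2}$.

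Define $v'=v-H_r^{-1}\Phi(x-x')$. Then $\Phi x'-q=H_rv'$, and $v'+q$ has the same signs as $w=v+q$. So $(v',q)$ is the solution of (4) for the input $\Phi x'$. Every decoder must err by at least $\delta/2$ on $x$ or on $x'$.

*Upper bound.* Let the columns of $U$ be the first $p$ left singular vectors of $H_r$. Then $G=U^T\Phi$ is a $p\times N$ standard Gaussian matrix. By (2), $x$ is feasible in (3), so $\eta=x^\tau-x$ satisfies
$$\|G\eta\|_2\le s_p\|H_r^{-1}\Phi\eta\|_2\le2\sqrt m\,s_p.$$

Let $J\ge k$, and suppose $a_-\|f\|_2\le\|Gf\|_2\le a_+\|f\|_2$ for all $(k+J)$-sparse $f$. Let $T$ be the support of $x$, and divide $T^c$ into blocks $T_1,T_2,\dots$ of size $J$, in order of decreasing $|\eta_i|$. Minimality gives $\|\eta_{T^c}\|_\tau\le\|\eta_T\|_\tau$, and the standard block estimate [13], [3, Eq. (9)] reads
$$\sum_{i\ge2}\|\eta_{T_i}\|_2\le J^{1/2-1/\tau}\|\eta_{T^c}\|_\tau\le\vartheta\|\eta_T\|_2,\qquad\vartheta=(k/J)^{1/\tau-1/2}.$$
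For $\tau=0$ the left side vanishes and we take $\vartheta=0$. Hence
$$(a_--\vartheta a_+)\|\eta_{T\cup T_1}\|_2\le\|G\eta\|_2.$$
If $\vartheta a_+\le a_-/2$, we conclude that $\|\eta\|_2\le8\sqrt m\,s_p/a_-$. It remains to choose $J$ and $a_\pm$.

In case ii, take $J=64k$, so that $\vartheta\le1/8$. Since $p/(k\log(eN/k))\to\infty$, the restricted isometry property [1, Theorem 5.2] allows $a_-=\sqrt p/2$ and $a_+=2\sqrt p$ with probability tending to one.

In case i, take $J=k+\lceil\epsilon\Lambda\rceil$ and $l=\min(N,k+J)$. In a $p\times l$ submatrix of $G$, the distance from one column to the span of the others is the length of a standard Gaussian vector of dimension at least $\epsilon\Lambda$. It is below $t<1$ with probability at most $t^{\epsilon\Lambda}$. There are at most $N^l$ such distances, and $l=O(\Lambda)$. So with probability tending to one they all exceed $(mN)^{-K'}$, for a constant $K'$.

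We may then take $a_-=l^{-1/2}(mN)^{-K'}$. The Frobenius norm of $G$ allows $a_+=mN$. Since $k/J$ stays bounded away from $1$, condition i makes $\vartheta$ smaller than any fixed power of $1/(mN)$. ■

## IV. The Smallest Singular Values

Suppose $r/\Lambda\to\rho\in[0,\infty]$, and define
$$F(p)=\int_0^\rho\log\Big(1+\frac p{a^2}\Big)da,\qquad \psi(\xi)=\sup_{p\ge0}\,\big(F(p)-p\xi\big)\quad(\xi>0).$$
Comparison of the sum with the integral shows that, for fixed $p>0$,
$$\prod_{j=1}^r\frac{n_j}{pm+n_j}=e^{-\Lambda(F(p)+o(1))}. \tag{9}$$
If $\rho>0$, then $F$ is strictly concave, $F'$ decreases from $\infty$ to $0$, and $F(p)\sim\pi\sqrt p$ as $p\to0$. Consequently $\xi\psi(\xi)\to\pi^2/4$ as $\xi\to\infty$. If $\rho=\infty$, then $F(p)=\pi\sqrt p$ and $\psi(\xi)=\pi^2/(4\xi)$.

Write $z(\zeta)=e^{-\zeta\Lambda/m}$, and let $\Gamma_\xi$ be the circle $|z|=z(\xi)$.

**Lemma IV.1.** *Let $\rho>0$ and fix $\xi>0$.*

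*(a) $h_r(z(\xi))=e^{-\Lambda(\psi(\xi)+o(1))}$, locally uniformly in $\xi$.*

*(b) $|h_r|\ge e^{-\Lambda(\psi(\xi)+o(1))}$ uniformly on $\Gamma_\xi$.*

*(c) If $\rho=\infty$, then $\log|h_r/S|=o(\Lambda)$ uniformly on $\Gamma_\xi$.*

*Proof: Step 1: the limit.* By Proposition II.2,
$$\psi_m(\zeta)=-\Lambda^{-1}\log h_r(z(\zeta))$$
is analytic for $\operatorname{Re}\zeta>0$. Its real part is at least $-\Lambda^{-1}\log3$. On the positive axis, $h_\infty\le h_r\le1$ and Lemma II.1 give $0\le\psi_m(\xi)\le\pi^2/(4\xi)+o(1)$. So the $\psi_m$ form a normal family.

On the positive axis, any subsequential limit $\tilde\psi$ is convex and decreases to zero. Apply Laplace's method to (6) with $\lambda=pm$. The ends of the integral are controlled by monotonicity and nonnegativity of $\psi_m$. By (9),
$$\inf_{\xi>0}\big(p\xi+\tilde\psi(\xi)\big)=F(p).$$
Convex duality gives $\tilde\psi=\psi$ on the axis. Hence $\psi$ extends analytically to the right half-plane, and $\psi_m\to\psi$ locally uniformly there. This proves (a).

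*Step 2: $\operatorname{Re}\psi(\xi+i\omega)\le\psi(\xi)$.* This is clear for $\rho=\infty$, so let $\rho<\infty$. The function $F'(p)=\int_0^\rho(p+a^2)^{-1}da$ is analytic off $[-\rho^2,0]$. On the positive axis, $P=-\psi'$ is its inverse.

Let $\Omega$ be the set of points of the open first quadrant near which $\operatorname{Im}P<0$ and $F'(P(\zeta))=\zeta$. It is open, and it is nonempty because $P'<0$ on the axis. Suppose $\zeta_0$ is a boundary point of $\Omega$ in the open quadrant. By the identity theorem, $p_0=P(\zeta_0)$ must be real, and $\zeta_0$ is a limiting value of $F'$ at $p_0$. There are three possibilities:

- If $p_0\notin[-\rho^2,0]$, the limiting value is real.
- If $p_0\in\{-\rho^2,0\}$, it is infinite.
- If $p_0=-a^2$ with $0<a<\rho$, its real part is $\frac1{2a}\log\frac{\rho-a}{\rho+a}<0$.

Each is a contradiction, so $\Omega$ is the whole quadrant. Thus $\partial_\omega\operatorname{Re}\psi=\operatorname{Im}P<0$ for $\omega>0$. Negative $\omega$ follow by symmetry.

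*Step 3: the rest of the circle.* We claim that $\operatorname{Re}\psi_m(\xi+i\omega_m)\to0$ whenever $|\omega_m|\to\infty$ and $|\omega_m|\le\pi m/\Lambda$.

The positive harmonic function $\log(3/|h_r|)$ is the Poisson integral of a measure $\nu_r$ of mass $\log3$. Since $h_r\to h_\infty$, we have $\nu_r\to\nu_\infty$ weakly. The atom of $\nu_\infty$ at a point $w$ is $\lim_{R\to1}\frac{1-R}2\log(3/|h_\infty(Rw)|)$. By Lemma II.1, its only atom is at $1$ and has mass $b/2$.

Let $I(\omega,K)$ be the arc with center $e^{-i\omega\Lambda/m}$ and half-length $K\Lambda/m$. The Poisson kernel at $z(\xi+i\omega)$ is at most $(2+o(1))\sigma\Lambda/\xi$ everywhere, and is $O(\xi\Lambda/K^2)$ off this arc. Hence
$$\nu_r(I(\omega,K))\ge\frac{\xi}{2\sigma}\operatorname{Re}\psi_m(\xi+i\omega)-O(\xi^2/K^2)-o(1). \tag{10}$$

First apply (10) with $\omega=0$, a large value of $\xi$, and a still larger $K$. Since $\xi\psi(\xi)/(2\sigma)\to b/2$, the arc $I(0,K)$ eventually has mass at least $b/2-\epsilon$, for any prescribed $\epsilon>0$.

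If the claim failed, (10) would give a fixed positive mass to $I(\omega_m,K)$ along a subsequence, for all large $K$. The two arcs are eventually disjoint, and their lengths tend to zero. After passing to a further subsequence, $\nu_\infty$ would give mass greater than $b/2$ to a set of at most two points. This is impossible, so the claim holds.

Steps 1–3 prove (b). If $\rho=\infty$, Steps 1 and 3 apply to $h_r$ and $h_\infty$ with the same limit, so $\log|h_r/h_\infty|=o(\Lambda)$ on $\Gamma_\xi$. Lemma II.1 then gives (c). ■

**Theorem IV.2.** *Let $r/\Lambda\to\rho\in[0,\infty]$. For every $\delta_0>0$ there is $\epsilon>0$ such that, for large $m$,*
$$\big|\Lambda^{-1}\log s_j(H_r)+F(1)\big|\le\delta_0\qquad\text{for all }1\le j\le\epsilon\Lambda.$$

*Proof:* First let $\rho>0$, and put $\xi_-=F'(1)$. Apply (5) to $1/h_r$ on $\Gamma_{\xi_-}$. By Lemma IV.1(b),
$$1/s_1\le e^{\Lambda(\xi_-+\psi(\xi_-)+o(1))}=e^{\Lambda(F(1)+o(1))}.$$

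For the other direction we construct a subspace on which $H_r^{-1}$ is large. Fix $0<\delta<1$ and put $\xi_+=F'(1-\delta)$. Choose a compact interval $I\subset(\xi_-,\xi_+)$ of positive length, with midpoint $\xi_0$. By strict concavity there is $0<\kappa\le\delta$ such that
$$F(p)-p\xi\le\psi(\xi)-2\kappa\qquad(\xi\in I,\ p\in\{1-\delta,1\}). \tag{11}$$

Let $z_0=z(\xi_0)$, and consider the $j$-dimensional space of functions
$$f(z)=\frac{\sqrt{1-z_0^2}}{1-z_0z}\,Q\Big(\frac{z-z_0}{1-z_0z}\Big),\qquad\deg Q<j.$$
The Taylor coefficients of $f$ and of $Q$ have the same $l^2$ norm, which we normalize to $1$. As $z$ runs over $z(I)$, the argument of $Q$ covers a fixed interval $[-\theta,\theta]$, $0<\theta<1$, for all large $m$. Bernstein's inequality for the growth of a polynomial off an interval gives
$$1\le\max_{|w|=1}|Q(w)|\le(3/\theta)^j\max_{[-\theta,\theta]}|Q|.$$
Thus, if $j\le\epsilon\Lambda$ with $\epsilon$ small, each normalized $f$ has some $\xi\in I$ with $|f(z(\xi))|\ge e^{-\kappa\Lambda}$.

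Expand $f/h_r=\sum a_nz^n$. At $z(\xi)$ this series has modulus at least $e^{\Lambda(\psi(\xi)-\kappa-o(1))}$, by Lemma IV.1(a). Since $|f(z)|\le(1-|z|^2)^{-1/2}$, Cauchy's estimate on $\Gamma_{\xi_\pm}$ gives
$$|a_n|z(\xi)^n\le\exp\Big[\Lambda\Big(\psi(\xi_\pm)+(\xi_\pm-\xi)\frac nm+o(1)\Big)\Big],$$
uniformly in $n$ and $f$. Use $\xi_-$ for $n\ge m$ and $\xi_+$ for $n\le(1-\delta)m$. By (11), these terms total at most $e^{\Lambda(\psi(\xi)-2\kappa+o(1))}$. So some $n$ with $(1-\delta)m<n<m$ satisfies
$$\Lambda^{-1}\log|a_n|\ge\psi(\xi)+(1-\delta)\xi-\kappa-o(1)\ge F(1-\delta)-\delta-o(1).$$

The vector $(a_n)_{n<m}$ is the image under $H_r^{-1}$ of the first $m$ coefficients of $f$. Truncation is therefore injective on our space, and it does not increase norms. The min-max principle gives
$$1/s_j\ge e^{\Lambda(F(1-\delta)-\delta-o(1))}.$$
Taking $\delta$ small finishes the case $\rho>0$.

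If $\rho=0$, then $F(1)=0$ and $s_j\le3$. Proposition II.2 gives $|h_r|\ge2^{-r'}|h_{r'}|$ for $r'=\lceil\delta\Lambda\rceil$ and large $m$. Apply (5) and Lemma IV.1(b) as above with the order $r'$, and let $\delta\to0$. This gives $s_1\ge e^{-o(\Lambda)}$. ■

## V. Singular Values for Large Orders

For $0\le\kappa\le1$ define the elliptic integral
$$A(\kappa)=\int_0^{\pi/2}\sqrt{(\kappa-\sin^2\varphi)_+}\,d\varphi,$$
which increases from $0$ to $1$. Define $\Psi$ by
$$\Psi(A(\kappa))=A(1-\kappa),\qquad \Psi(\gamma)=0\ \text{ for }\gamma\ge1.$$
The function $\Psi$ is continuous, and it decreases strictly from $1$ to $0$ on $[0,1]$.

We diagonalize $\mathcal T(S)$ by Slepian's method of commuting differential operators [14], whose Laguerre version is due to Grünbaum [7]. Rates given by elliptic integrals are also known for the classical prolate eigenvalues [2]. We include a full derivation for our matrix.

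Let $\mathcal L$ be the space of functions $e^{-t/2}Q(t)$ with $\deg Q<m$, with the inner product of $L^2(0,\infty)$. Put
$$\mathcal D_bf=\big(t(t-b)f'\big)'+\big(mt-\tfrac14t(t-b)\big)f.$$

**Lemma V.1.** *The operator $\mathcal D_b$ has an orthonormal eigenbasis $f_0,\dots,f_{m-1}$ in $\mathcal L$, with eigenvalues $0<\chi_0<\dots<\chi_{m-1}$. The function $f_j$ has exactly $j$ zeros in $(0,b)$. The singular values of $\mathcal T(S)$ are, in some order, the numbers*
$$\lambda_j=|f_j(b)/f_j(0)|\le1.$$

*Proof:* The Laguerre functions $\ell_n=e^{-t/2}L_n$, $n<m$, form an orthonormal basis of $\mathcal L$, and $\ell_n(0)=1$. Their generating function is $(1-z)^{-1}\exp(-\frac t2\frac{1+z}{1-z})$. Hence the shift $Wf=f(\cdot+b)$, which is a contraction, has matrix $\mathcal T(S)^T$.

Write $\mathcal D_b=\mathcal D_0+b\mathcal N$, where $\mathcal Nf=-(tf')'+tf/4$. With $\alpha_n=n(m-n)$, the Laguerre equation and recurrences give
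$$\mathcal N\ell_n=(n+\tfrac12)\ell_n,\qquad \mathcal D_0\ell_n=\alpha_{n+1}(\ell_n-\ell_{n+1})+\alpha_n(\ell_n-\ell_{n-1}).$$
So $\mathcal D_b$ is a symmetric operator on $\mathcal L$. A power series solution of $\mathcal D_bf=\chi f$ is determined by $f(0)$. Thus the eigenvalues are simple and $f_j(0)\ne0$.

Let $\mathcal R\ell_n=\ell_{m-1-n}$. The displayed formulas give $\mathcal R\mathcal D_b\mathcal R=\mathcal D_{-b}+mb$. A change of variable gives $W\mathcal D_b=(\mathcal D_{-b}+mb)W$. Therefore $\mathcal RW$ commutes with $\mathcal D_b$ and is diagonal in the basis $f_j$. Since $\mathcal R$ preserves values at $0$, its diagonal entries are $f_j(b)/f_j(0)$. Since $\mathcal R$ is orthogonal, their moduli are the singular values of $W$.

On $(0,b)$ the eigenvalue equation is
$$-\big(t(b-t)f'\big)'+\big(mt+\tfrac14t(b-t)\big)f=\chi f,$$
and boundary terms vanish at both ends. So $\chi_j>0$. By Sturm's comparison argument, $f_{j+1}$ has a zero inside every nodal interval of $f_j$. The numbers of zeros thus increase strictly with $j$. They never exceed $m-1$, so they are $0,\dots,m-1$. ■

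**Lemma V.2.** *If $j/\Lambda\to\gamma\in[0,1)$, then $\lambda_j=e^{-\pi\Lambda(\Psi(\gamma)+o(1))}$.*

*Proof:* Put $c=\pi\Lambda=2\sqrt{bm}$ and $\kappa_j=\chi_j/(bm)$. Under $t=b\sin^2\varphi$, the function $f=f_j$ satisfies
$$f''+2\cot(2\varphi)f'=c^2Vf,\qquad V=\sin^2\varphi-\kappa_j+\frac{b^2}{4c^2}\sin^22\varphi, \tag{12}$$
with $f'=0$ at $\varphi=0$ and $\varphi=\pi/2$. The function $g=f\sqrt{\sin2\varphi}$ satisfies
$$g''=(c^2V-1-\csc^22\varphi)g. \tag{13}$$

*Counting zeros.* Compare (13) with constant coefficient equations on short subintervals of $[\epsilon,\pi/2-\epsilon]$. If $\kappa_j$ had a subsequential limit in $[1,\infty]$, this would give at least $(1-O(\epsilon))\Lambda$ zeros, contrary to $\gamma<1$. We may therefore pass to a subsequence with $\kappa_j\to\kappa\in[0,1)$, so that $|V|\le2$. The same comparison gives $(A(\kappa)+O(\epsilon)+o(1))\Lambda$ zeros in that interval.

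Near $0$, integrating (12) gives $|f'(\varphi)|\le2c^2\varphi\max_{[0,\varphi]}|f|$. So $|f|\asymp|f(0)|$ and $|f'|\lesssim c|f(0)|$ on $[0,1/(2c)]$. The analogous statement holds at $\pi/2$. Outside these two small intervals the coefficient in (13) is $O(c^2)$. Hence only $O(\epsilon c+1)$ zeros lie within $\epsilon$ of the endpoints. By Lemma V.1, $\gamma=A(\kappa)$.

*The amplitude.* Let $\mathcal E=f^2+(f'/c)^2$, so that $\lambda_j^2=\mathcal E(\pi/2)/\mathcal E(0)$. At distance at least $1/(2c)$ from the endpoints, (12) gives $|\mathcal E'|\lesssim c\,\mathcal E$. With the endpoint estimates, the $\epsilon$-neighborhoods of $0$, $\arcsin\sqrt\kappa$ and $\pi/2$ change $\log\mathcal E$ by $O(\epsilon c+1)$. On the remaining intervals, $V$ is bounded away from zero.

Where $V<0$, the function $(f'/c)^2-Vf^2$ is comparable to $\mathcal E$, with constants depending on $\epsilon$. Its derivative is
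$$-4\cot(2\varphi)(f'/c)^2-V'f^2=O_\epsilon(\mathcal E).$$
So this interval changes $\log\mathcal E$ by $O_\epsilon(1)$.

To the right of the turning point, $V>0$. There $ff'\sin2\varphi$ is increasing and vanishes at $\pi/2$, so $ff'<0$. Assume $f>0$ and put $Y=\sqrt Vf-f'/c$. Then $Y^2$ is comparable to $\mathcal E$, and (12) gives
$$Y'=-c\sqrt V\,Y+O_\epsilon(Y).$$
Adding the contributions and letting $\epsilon\to0$,
$$-c^{-1}\log\lambda_j\to\int_0^{\pi/2}\sqrt{(\sin^2\varphi-\kappa)_+}\,d\varphi=A(1-\kappa)=\Psi(\gamma).\qquad■$$

**Theorem V.3.** *Suppose $r/\Lambda\to\infty$, with $r=\infty$ allowed, and $j/\Lambda\to\gamma\in(0,\infty)$. Then*
$$s_j(H_r)=e^{-\pi\Lambda(\Psi(\gamma)+o(1))}.$$
*If $\gamma>1$, then also $s_j(H_\infty)\gtrsim m^{-5/2}$.*

*Proof:* We first sort the $\lambda_i$. The Taylor coefficients of $S$ are $S_n=e^{-b/2}L_n^{(-1)}(b)$, and $\sum S_n^2=1$ because $S$ is inner. Fejér's formula [15, Theorem 8.22.1] gives
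$$S_n=\pi^{-1/2}b^{1/4}n^{-3/4}\cos\big(2\sqrt{bn}+\pi/4\big)+O(n^{-5/4}).$$
Computing the Frobenius norm of $\mathcal T(S)$, we obtain
$$\sum_{i<m}(1-\lambda_i^2)=\sum_{n\ge0}\min(n,m)S_n^2\sim\frac{2\sqrt{bm}}\pi=\Lambda.$$

Fix $\epsilon>0$. Lemma V.2 holds along all sequences, hence uniformly for $i\le(1-\epsilon)\Lambda$. These $\lambda_i$ tend to zero and contribute $(1-\epsilon-o(1))\Lambda$ to the sum. So at most $2\epsilon\Lambda$ of the remaining $\lambda_i$ are below $1/2$. Since $\Psi$ is continuous and non-increasing, and $\epsilon$ is arbitrary,
$$s_j(\mathcal T(S))=e^{-\pi\Lambda(\Psi(\gamma)+o(1))}.$$
Moreover, $s_j(\mathcal T(S))\ge1/2$ eventually if $\gamma>1$.

Now factor $H_r=\mathcal T(h_r/S)\mathcal T(S)$. By (5) and Lemma IV.1(c), the first factor and its inverse have norms at most $e^{\Lambda(\xi+o(1))}$, for every $\xi>0$. This proves the first assertion. For the second, Lemma II.1 and (5) with $R=1-1/m$ give $\|\mathcal T(S/h_\infty)\|\lesssim m^{5/2}$. ■

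## VI. Sharp Root-Exponential Accuracy

We now combine Proposition III.1 with the singular value estimates. For the random quantities $E_r$ and $E_r^\tau$, the $o(\cdot)$ terms are understood in probability over $\Phi$.

**Theorem VI.1.** *Assume (8), let $k=o(\Lambda)$, and let $\tau$ be admissible. For every choice of orders $r=r(m)\in\{1,2,\dots,\infty\}$, both $E_r$ and $E_r^\tau$ equal*
$$e^{o(\Lambda)}\prod_{j=1}^r\frac{n_j}{m+n_j}.$$
*In particular, if $r/\Lambda\to\rho\in[0,\infty]$, then*
$$-\Lambda^{-1}\log E_r\to2\arctan\rho+\rho\log(1+\rho^{-2}),$$
*and this exponent increases strictly from $0$ at $\rho=0$ to $\pi$ at $\rho=\infty$.*

*Proof:* By passing to subsequences, assume $r/\Lambda\to\rho$. For small $\epsilon$, both indices in Proposition III.1 lie in the range covered by Theorem IV.2. The factors $m^{-3}$ and $(mN)^K$ are $e^{o(\Lambda)}$. So both errors equal $e^{-\Lambda(F(1)+o(1))}$. Now use (9) and evaluate the integral $F(1)$. ■

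**Theorem VI.2.** *Assume (8) and let $\tau$ be admissible. Suppose $2k/\Lambda\to\gamma\in(0,\infty)$ and $r/\Lambda\to\infty$, with $r=\infty$ allowed. Then both $E_r$ and $E_r^\tau$ equal*
$$\exp\Big(-\pi\big(\Psi(\gamma)+o(1)\big)\sqrt{m/\sigma}\Big).$$
*The exponent is positive exactly when $\lim m/k^2>4\sigma$. If $\lim m/k^2<4\sigma$, then $E_\infty\ge m^{-6}$ with probability tending to one.*

*Proof:* The two indices in Proposition III.1, divided by $\Lambda$, tend to $\gamma$ and $\gamma+2\epsilon$. Apply Theorem V.3 and let $\epsilon\to0$. For $\gamma>1$, the same two results give $E_\infty\gtrsim m^{-11/2}$. ■

**Remark VI.3.** For $k\asymp\sqrt m$ and $N$ polynomial in $m$, the tuned finite order of [12] gives an error smaller than every power of $1/m$. So below the threshold, which is $m=24k^2$ for $\sigma=6$, infinite order does lose information.

**Remark VI.4.** The usual trade-off in $r$ can be compared directly with Theorem VI.1. The Sobolev dual bound derived from (1) is $\sqrt m\mu/s_1(D^{-r}\Phi_T)$, where $T$ is the support. We have $\mu\ge\prod n_j/r!$ and $\|D^{-r}\|\le\binom{m+r-1}{r}$. When $\|\Phi_T\|\le3\sqrt m$, the bound is therefore at least
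$$\frac13\prod_{j=1}^r\frac{n_j}{m+j-1}.$$
This has minimum $e^{-(2+o(1))\Lambda}$ near $r=\Lambda$, and diverges as $r\to\infty$. The optimal error has $m+n_j$ in the denominators, and does neither.

**Remark VI.5.** In [3], for fixed order, the bound for non-convex decoding matches the bound with a support oracle up to a constant. In the regime of Theorem VI.2, no decoder can keep up with the oracle if $\gamma<2$. Indeed, with $T$ known the error vector is $k$-sparse. The proof of Proposition III.1 with $p=k+\lceil\epsilon\Lambda\rceil$ then shows that $(H_r^{-1}\Phi_T)^\dagger H_r^{-1}q$ has exponent at least $\pi\Psi(\gamma/2)>\pi\Psi(\gamma)$.

## VII. Algorithms

The quantizer of infinite order uses at most $\Lambda+1$ delays during its first $m$ steps. It runs causally in $O(m^{3/2})$ operations, and its coefficients depend only on $\sigma$. With probability tending to one, $\mathcal X$ contains all $k$-sparse vectors of norm at most $M/(2\sqrt{k\log(mN)})$. Rescaling the input so as to cover all unit-norm sparse vectors therefore changes none of the exponents.

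When $k\log(eN/k)=o(\sqrt m)$ we may take $\tau=1$. Problem (3) is then a second-order cone program, and it attains the optimal exponent at every order. In the regime of Theorem VI.2 our decoders are non-convex, and we do not claim an efficient method for finding their global minimizers.

All of the results assume noiseless measurements and exact filter coefficients. We have not determined the exponent when $k$ and $r$ are both proportional to $\sqrt m$, nor for the modified delays of [6].
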